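# Follow-ups Cost Only $\sqrt T$: Minimax Regret for Contextual Bandits with Post-serving Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with post-serving contexts, the reward depends on $d_x$ features seen before acting and $d_z$ features seen afterwards. Wang, Ye, Feng, Badanidiyuru and Xu (2023) assume that the map between them can be learned at a speed $\alpha\in(0,1/2]$. With $K$ arms and $d_u=d_x+d_z$, they prove regret $\widetilde O(T^{1-\alpha}d_u^\alpha+d_u\sqrt{KT})$. We show that $\sqrt T$ regret is attainable for every $\alpha>0$. For $K,d_z\ge2$, $T\ge Kd_u^2$ and contexts fixed in advance, the minimax regret is

$$\widetilde\Theta\Big(\min\Big\{T^{1-\alpha}d_x^{\alpha},\ \sqrt{d_xd_zT/\alpha}\Big\}+\sqrt{d_uKT}\Big).$$

The main tool is a covering lemma. Running the assumed learning procedure on simulated data yields a family of parametric entropy that approximates the unknown map. The resulting algorithm makes exponentially many calls to the procedure, and we prove that black-box algorithms cannot avoid this. An efficient version attains $\widetilde O(T^{1-\alpha}d_x^\alpha+\sqrt{d_uKT})$.

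## 1 Introduction

Contextual bandits are a standard model for recommendation and advertising (Li et al., 2010). A learner sees a context, chooses an arm and collects a reward. Often, some of the features that explain the reward arrive only after the choice. A video service, for example, knows a viewer's profile when it recommends a film, but learns only later how much time the viewer had.

Wang et al. (2023) model this with a pre-serving context $x$ and a post-serving context $z$ whose mean is an unknown function $\phi^\star(x)$. They assume a procedure that learns $\phi^\star$ at speed $\alpha$, and their algorithm poLinUCB has regret

$$\widetilde O\big(T^{1-\alpha}d_u^\alpha+d_u\sqrt{KT}\big).\tag{1}$$

For $\alpha<1/2$ this grows faster than $\sqrt T$, which looks like the natural price of a map that is hard to learn. We show that the price is paid only for a limited time. Once $(T/d_x)^{1-2\alpha}$ exceeds $d_z/\alpha$, the optimal regret grows as $\sqrt T$, and $\alpha$ affects only its coefficient.

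**Main Contributions.**

- First, we prove that the learnability assumption confines $\phi^\star$ to a family of metric entropy $\widetilde O(d_xd_z/\alpha)$. The family can be built from the procedure without any real data (Lemma 1).
- Second, we obtain regret $\widetilde O(\sqrt{d_xd_zT/\alpha}+\sqrt{d_uKT})$ (Theorem 1). This replaces the exponent $1-\alpha$ in (1) by $1/2$ and divides the second term by $\sqrt{d_u}$. It also drops the lower bound on the noise covariance used to prove (1).
- Third, we prove a lower bound that matches in $T,K,d_x,d_z$ and $\alpha$ up to logarithms (Theorem 2). We also determine the best rate when calls to the procedure are limited, and when the procedure works only for one unknown noise law (Propositions 2 and 3).
- Lastly, we extend the $\sqrt T$ rate to adaptive contexts and to action-dependent contexts.

## 2 Related Works

**Contextual bandits.** For finitely many arms and contexts fixed in advance, the layered algorithms of Auer (2002) and Chu et al. (2011) have square-root dependence on the dimension. Li et al. (2019) sharpen the logarithms. These methods give $\widetilde O(\sqrt{d_uKT})$ if $z$ is visible before acting, and we adopt their layering. Self-normalized confidence sets handle adaptive contexts (Abbasi-Yadkori et al., 2011). Jin (2026) shows that adaptive action sets can be polynomially harder than fixed ones.

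**Contextual bandits with partial information.** The closest work is Wang et al. (2023), and (1) is the best bound we know for their model. Oh (2026) treats a dueling version with delays and corruption, and retains a term of the form $T^{1-\alpha}$. Wang et al. (2016) study features that are never revealed, and Yan et al. (2025) impute missing features with a pretrained model. Kirschner and Krause (2019) assume a known context distribution. One of their algorithms acts on mean features and regresses on realized ones. We use the same idea, and our Lemma 3 is a variant of the potential argument behind it.

**Covers from learning algorithms.** Simulating a learner on all possible labelings is an established route from realizable to agnostic learning (Ben-David et al., 2009; Hopkins et al., 2022). The link between estimation rates and entropy is also classical (Yang and Barron, 1999). Lemma 1 draws on both ideas. Its additional step is to enumerate only the label means on a basis and sample the noise, so the log-size of the cover is logarithmic in the simulated sample size. Foster et al. (2024) study offline-to-online conversion in a different oracle model.

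## 3 Linear Bandits with Post-Serving Contexts

**Basic setup.** Let $\mathbb B_x$ and $\mathbb B_z$ be the Euclidean unit balls of $\mathbb R^{d_x}$ and $\mathbb R^{d_z}$. An instance has an unknown map $\phi^\star:\mathbb B_x\to\mathbb B_z$ and unknown parameters $w_a=(\theta_a,\beta_a)\in\mathbb B_x\times\mathbb B_z$ for $a\in[K]$. All norm and noise bounds are normalized to one, since other constant bounds only change constants.

We write $\|x\|_A^2=x^\top Ax$ and $X_t=I+\sum_{s\le t}x_sx_s^\top$, and $e_i$ denotes a standard basis vector. Throughout, $T\ge2$ and $\delta\in(0,1/2]$. The notation $\widetilde O$ hides the constant $C_0$ below and polylogarithmic factors in $T,K,d_u,1/\delta$ and $1/\alpha$.

### 3.1 Problem Settings and Assumptions

Round $t$ has three steps.

1. The context $x_t\in\mathbb B_x$ is shown.
2. The learner picks $a_t\in[K]$.
3. It observes $z_t=\phi^\star(x_t)+\epsilon_t$ and $r_t=x_t^\top\theta_{a_t}+z_t^\top\beta_{a_t}+\eta_t$.

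The context noise is *admissible*: the $\epsilon_t$ are independent, have mean zero and satisfy $\|\epsilon_t\|\le1$. The $\eta_t$ are centered, 1-sub-Gaussian, and independent of each other and of the $\epsilon_t$.

The contexts form an arbitrary unknown sequence fixed in advance, as in the matrix concentration lemma used to prove (1). Independent random contexts are covered by conditioning, and Section 6.1 treats adaptive ones.

Put $u_t=(x_t,z_t)$ and $\bar u_t=(x_t,\phi^\star(x_t))$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_a\bar u_t^\top w_a-\bar u_t^\top w_{a_t}\Big).$$

**Assumption 1 (Learnability; Wang et al., 2023).** The learner has a possibly randomized procedure $\mathsf L$ that maps every finite data set to a function. It knows constants $C_0\ge1$ and $\alpha\in(0,1/2]$ with the following property. For any fixed $x_1,\dots,x_t,x\in\mathbb B_x$, any admissible noise and any $\delta$, the output $\widehat\phi$ of $\mathsf L$ on $(x_s,\phi^\star(x_s)+\epsilon_s)_{s\le t}$ satisfies, with probability at least $1-\delta$,

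$$\|\widehat\phi(x)-\phi^\star(x)\|\le C_0\big(\|x\|^2_{X_t^{-1}}\big)^\alpha\log(t/\delta).\tag{2}$$

We project the values of $\widehat\phi$ onto $\mathbb B_z$, which preserves (2). No function class is given to the learner.

The original assumption does not name a noise law. We read it in the usual distribution-free sense, which is how ridge regression satisfies it. One could instead require (2) only under the instance's own unknown noise. Theorem 1(a) still holds under that narrower reading, and Proposition 3 shows that it is then optimal.

### 3.2 Warm-up: Why Is Plugging In Not Enough?

The obvious forecast of $z_t$ applies $\mathsf L$ to the past observations. Its error bounds sum to roughly $\sum_t\|x_t\|_{X_{t-1}^{-1}}^{2\alpha}$. As Wang et al. (2023) point out, this sum has order $T^{1-\alpha}$ even for a constant context. A sharper potential lemma therefore cannot help.

However, (2) also applies to designs that never occur in the bandit. If each $e_i$ is repeated $N$ times, the error is about $N^{-\alpha}$ at every $x$. Collecting that much real data would be too costly. But under a fixed noise law, the distribution of the data depends only on the $d_xd_z$ coordinates of $\phi^\star(e_1),\dots,\phi^\star(e_{d_x})$. We can guess these numbers, simulate the data, and let the real observations choose among the guesses.

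## 4 A Covering Lemma for Learnable Mappings

Fix an accuracy $\rho\in(0,1)$ and set

$$N=\Big\lceil\Big(\frac{3C_0}{\rho}\Big(\frac2\alpha+\log\frac{6d_x}{\rho}\Big)\Big)^{2/\alpha}\Big\rceil,\qquad H=\Big\lceil\frac{3Nd_xd_z^{3/2}}{\rho}\Big\rceil.$$

Let $\mathcal G$ be the set of $d_z\times d_x$ matrices with entries in $[-1,1]\cap H^{-1}\mathbb Z$. Let $\nu$ be the uniform law on the cube $[-d_z^{-1/2},d_z^{-1/2}]^{d_z}$.

For $G\in\mathcal G$, form the data set of pairs $(e_i,Ge_i+\xi_{ij})$ for $i\in[d_x]$ and $j\in[N]$, with independent $\xi_{ij}\sim\nu$. Let $F_G$ be the random function that $\mathsf L$ returns on this data set.

**Lemma 1 (Covering by simulation).** We have

$$\log|\mathcal G|=O\Big(\frac{d_xd_z}{\alpha}\log\frac{C_0d_u}{\alpha\rho}\Big).$$

Under Assumption 1, there is a $G^\star\in\mathcal G$ such that for every $x\in\mathbb B_x$,

$$\mathbb P\big(\|F_{G^\star}(x)-\phi^\star(x)\|>\rho/3\big)\le\rho/3,\qquad \|\mathbb EF_{G^\star}(x)-\phi^\star(x)\|\le\rho.$$

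Three remarks explain the scope of the lemma.

1. The speed $\alpha$ enters only through $\log N$. This is why it leaves the exponent of $T$.
2. Inequality (2) is used only for the true map and the single noise law $\nu$. Nothing is required of $\mathsf L$ on the wrong guesses.
3. All maps that one procedure learns in the sense of Assumption 1 share a uniform $\rho$-cover, whose log-size is logarithmic in $1/\rho$.

*Proof sketch.* Take $G^\star$ closest to the matrix with columns $\phi^\star(e_i)$. The grid is fine enough that the entire simulated data set is close in total variation to a genuine one. So (2) transfers to the simulation. Appendix A.1 gives the details.

To choose among the guesses we use exponential weights. Given advice $f_{t,G}\in\mathbb B_z$ from a finite set $\mathcal G$ of experts, predict

$$\widehat z_t=\frac{\sum_GW_{t,G}f_{t,G}}{\sum_GW_{t,G}},\qquad W_{t,G}=\exp\Big(-\frac1{18}\sum_{\tau<t}\|f_{\tau,G}-z_\tau\|^2\Big).\tag{3}$$

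The next bound is standard (Cesa-Bianchi and Lugosi, 2006; Foster and Rakhlin, 2020). We include a proof of this vector form.

**Lemma 2 (Aggregation).** Suppose that $\|\epsilon_t\|\le1$ and that $\epsilon_t$ has mean zero given the past, $x_t$ and the current advice. For any fixed $G^\star$, with probability at least $1-\delta$,

$$\sum_{t=1}^T\|\widehat z_t-\phi^\star(x_t)\|^2\le3\sum_{t=1}^T\|f_{t,G^\star}-\phi^\star(x_t)\|^2+36\log|\mathcal G|+16\log\frac1\delta.$$

## 5 Minimax Learning in Linear Bandits with Post-Serving Contexts

### 5.1 The Main Algorithm

**Forecasting.** A *forecaster* computes $\widehat z_t\in\mathbb B_z$ from $x_1,\dots,x_t$, from $z_1,\dots,z_{t-1}$, and from its own randomness. It never sees actions or rewards. We use two forecasters.

- The *plug-in forecaster* sets $\widehat z_1=0$. For $t\ge2$, it runs $\mathsf L$ on $(x_\tau,z_\tau)_{\tau<t}$ and evaluates the output at $x_t$.
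- The *simulation forecaster* takes $\rho=\delta/T$ and uses (3) with $f_{t,G}=F_G(x_t)$. It draws each $F_G$ afresh after seeing $x_t$.

**Arm selection.** We use the layers of SupLinUCB. Arms are compared at the forecast features, and the regressions are updated with the realized features. Let

$$S=\lceil\log_2T\rceil,\qquad\zeta=\sqrt2+\sqrt{2\log(8TSK/\delta)}.$$

> **Algorithm 1: poSupLinUCB**
>
> Initialize $A_{s,a}=I$ and $b_{s,a}=0$ for $s\in[S]$ and $a\in[K]$. In round $t$:
>
> 1. Obtain $\widehat z_t$ from the forecaster. Put $\widehat u_t=(x_t,\widehat z_t)$ and $\mathcal A_1=[K]$.
> 2. For all $s,a$, compute $\widehat r_{s,a}=\widehat u_t^\top A_{s,a}^{-1}b_{s,a}$ and $\omega_{s,a}=\zeta\|\widehat u_t\|_{A_{s,a}^{-1}}$.
> 3. For $s=1,2,\dots$:
>    - If $s=S$ or $\max_{a\in\mathcal A_s}\omega_{s,a}>2^{-s}$, set $s_t=s$, let $a_t$ be the first arm of $\mathcal A_s$ maximizing $\omega_{s,a}$, and leave the loop.
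>    - Otherwise set $\mathcal A_{s+1}=\{a\in\mathcal A_s:\widehat r_{s,a}\ge\max_{a'\in\mathcal A_s}\widehat r_{s,a'}-2^{1-s}\}$.
> 4. Play $a_t$ and observe $z_t,r_t$. Add $u_tu_t^\top$ to $A_{s_t,a_t}$ and $r_tu_t$ to $b_{s_t,a_t}$.

### 5.2 Regret Analysis

Write $\mathrm{err}_t=\|\widehat z_t-\phi^\star(x_t)\|$. These errors enter the regret with only a logarithmic multiplier, and the algorithm needs no bound on them.

**Proposition 1.** For any forecaster, with probability at least $1-\delta/2$,

$$R_T\le8\zeta\sqrt{T\big(6SKd_u\log(1+5T)+10\log(4/\delta)\big)}+(8\zeta+2)\sum_{t=1}^T\mathrm{err}_t+8.$$

**Theorem 1 (Regret of poSupLinUCB).** Under Assumption 1, each of the following holds with probability at least $1-\delta$.

(a) With the plug-in forecaster, $R_T=\widetilde O\big(T^{1-\alpha}d_x^\alpha+\sqrt{d_uKT}\big)$.

(b) With the simulation forecaster, $R_T=\widetilde O\big(\sqrt{d_xd_zT/\alpha}+\sqrt{d_uKT}\big)$.

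Choosing the forecaster with the smaller bound gives $R_T=\widetilde O(\mathfrak R)$, where

$$\mathfrak R=\min\Big\{T^{1-\alpha}d_x^{\alpha},\sqrt{d_xd_zT/\alpha}\Big\}+\sqrt{d_uKT}.$$

Version (a) uses at most $T$ calls to $\mathsf L$ and polynomial additional time. Version (b) uses $T|\mathcal G|$ calls. That number is polynomial in $T/\delta$ for fixed dimensions and $\alpha$, but exponential in $d_xd_z/\alpha$. The proofs are in Appendix A.2.

### 5.3 Lower Bounds

In this subsection $K\ge2$, $d_z\ge2$, $\alpha\in(0,1/2]$ and $T\ge Kd_u^2$. The proofs are in Appendix A.3.

**Theorem 2 (Minimax lower bound).** There are a procedure $\mathsf L$ and a finite family of instances, all satisfying Assumption 1 with $C_0=325$, such that every algorithm has $\mathbb ER_T\ge\mathfrak R/100$ on some instance. This holds with i.i.d. contexts, even if the algorithm knows $\mathsf L$ and the family.

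By averaging, the bound also holds for some fixed context sequence. With Theorem 1 at $\delta=1/T$, it shows that the minimax regret is $\widetilde\Theta(\mathfrak R)$ for every constant $C_0\ge325$. The hard instances have noise covariance at least $I/(20d_z)$, so they do not rely on degenerate noise.

Call an algorithm *black-box* if it uses $\mathsf L$ only by submitting data sets, real or simulated, and receiving the output functions.

**Proposition 2 (Many calls are necessary).** For every black-box algorithm limited to $2^{(d_z-1)/(2\alpha)-4}$ calls, there are an instance and a procedure satisfying Assumption 1 with $C_0=325$ such that $\mathbb ER_T\ge T^{1-\alpha}d_x^\alpha/32$.

For example, take $\alpha=1/4$, $d_x=1$, $K=2$ and $T=d_z^4$ with $d_z$ large. The minimax regret is $\widetilde\Theta(d_z^{5/2})$, while subexponentially many calls force regret $\Omega(d_z^3)$.

**Proposition 3 (Procedures tied to the noise).** Suppose (2) is required only under the instance's own unknown noise law, which may depend on the context. Then there are a procedure with $C_0=1$ and a finite family of instances such that every algorithm has $\mathbb ER_T\ge T^{1-\alpha}d_x^\alpha/32$ on some instance.

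The $\sqrt{d_uKT}$ part of Theorem 2 uses a known $\phi^\star$, so it applies in both of these settings. Theorem 1(a) is therefore optimal in both, up to logarithms.

## 6 Generalizations

The proofs for this section are in Appendix A.4.

### 6.1 Generalization to Adaptive Contexts

Let $x_t$ depend on the past and on the instance. Assume that $\epsilon_t$ is bounded as before and has mean zero given everything that precedes it. Assume that $\eta_t$ is centered and 1-sub-Gaussian given this information and $z_t$.

**Proposition 4.** Under Assumption 1, there is an algorithm with $R_T=\widetilde O(\sqrt{d_xd_zT/\alpha}+d_u\sqrt{KT})$ with probability at least $1-\delta$.

For fixed $\alpha$ this is $\widetilde O(d_u\sqrt{KT})$, which is (1) with its first term removed.

### 6.2 Generalization to Action-Dependent Contexts

Let arm $a$ have its own fixed contexts $x_{t,a}$ and its own map $\phi_a^\star$ satisfying Assumption 1. Only the played arm's post-serving context is revealed. Wang et al. (2023) prove $\widetilde O(T^{1-\alpha}d_u^\alpha\sqrt K+d_u\sqrt{KT})$ in this setting.

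**Proposition 5.** There is an algorithm with $\mathbb ER_T=\widetilde O(K\sqrt{d_xd_zT/\alpha})$.

### 6.3 Generalization to Nonparametric Mappings

Hölder classes have been offered as motivation for $\alpha<1/2$. Their entropy grows as a power of $1/\rho$ (Kolmogorov and Tikhomirov, 1959). By Lemma 1, no single procedure can therefore satisfy Assumption 1 on a whole Hölder ball. The following bound does cover such classes.

**Proposition 6.** In place of Assumption 1, suppose that $\phi^\star$ is within uniform distance $\rho$ of a known finite family $\mathcal F$ of maps $\mathbb B_x\to\mathbb B_z$. Run Algorithm 1 with the forecaster (3) over $\mathcal F$. With probability at least $1-\delta$,

$$R_T=\widetilde O\big(T\rho+\sqrt{T\log|\mathcal F|}+\sqrt{d_uKT}\big).$$

## 7 Conclusions and Limitations

**Conclusions.** We determined the minimax regret of linear bandits with post-serving contexts up to logarithms. A learning guarantee that holds for every design restricts the unknown map enough to permit $\sqrt T$ regret, whatever the speed $\alpha$.

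**Limitations.** The simulation forecaster is impractical in high dimension, and we report no experiments. Proposition 2 shows that an efficient substitute must use more than black-box access. The lower bounds require $d_z\ge2$ and $T\ge Kd_u^2$. We do not claim optimal dependence on $K$ or the dimensions in Section 6.

## Appendix A: Missing Proofs

### A.1 Missing Proofs in the Covering Lemma

**Proof of Lemma 1.** We have $|\mathcal G|=(2H+1)^{d_xd_z}$ and $\log N=O(\alpha^{-1}\log(C_0d_u/(\alpha\rho)))$. This gives the size bound.

Let $D^\circ$ be the data set $(e_i,\phi^\star(e_i)+\xi_{ij})_{i,j}$. Its noise is admissible and its design matrix is $(N+1)I$. Fix $x\in\mathbb B_x$. By (2), with probability at least $1-\rho/6$ the error of $\mathsf L(D^\circ)$ at $x$ is at most

$$C_0N^{-\alpha}\log\frac{6Nd_x}{\rho}\le C_0N^{-\alpha/2}\Big(\frac2\alpha+\log\frac{6d_x}\rho\Big)\le\frac\rho3.$$

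The first inequality uses $\log N\le(2/\alpha)N^{\alpha/2}$.

Choose $G^\star$ with $\|G^\star e_i-\phi^\star(e_i)\|_\infty\le1/H$ for all $i$. Shifting a uniform variable on an interval of length $2d_z^{-1/2}$ by at most $1/H$ changes its law by at most $\sqrt{d_z}/(2H)$ in total variation. The data set has $Nd_xd_z$ independent random coordinates. So the laws of $D^\circ$ and of the data simulated from $G^\star$ are within total variation distance

$$\frac{Nd_xd_z^{3/2}}{2H}\le\frac\rho6.$$

Applying $\mathsf L$ cannot increase this distance, which proves the probability bound. The error never exceeds 2, so its expectation is at most $\rho/3+2\rho/3=\rho$. ∎

**Proof of Lemma 2.** The Hessian of $f\mapsto\exp(-\|f-z_t\|^2/18)$ is a positive multiple of $(f-z_t)(f-z_t)^\top-9I$. Since $\|z_t\|\le2$, this function is concave on $\mathbb B_z$. Jensen's inequality gives

$$\frac{\sum_GW_{t+1,G}}{\sum_GW_{t,G}}\le\exp\big(-\|\widehat z_t-z_t\|^2/18\big).$$

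Multiply over $t$ and keep only the weight of $G^\star$ in the final sum. This yields

$$\sum_t\|\widehat z_t-z_t\|^2\le\sum_t\|f_{t,G^\star}-z_t\|^2+18\log|\mathcal G|.$$

Put $p_t=\widehat z_t-\phi^\star(x_t)$ and $q_t=f_{t,G^\star}-\phi^\star(x_t)$. Expanding the squares gives

$$\sum_t\|p_t\|^2\le\sum_t\|q_t\|^2+2\sum_t\langle p_t-q_t,\epsilon_t\rangle+18\log|\mathcal G|.$$

By Hoeffding's lemma, $\exp(\frac14\sum_t\langle p_t-q_t,\epsilon_t\rangle-\frac1{32}\sum_t\|p_t-q_t\|^2)$ is a supermartingale. Hence, with probability at least $1-\delta$,

$$2\sum_t\langle p_t-q_t,\epsilon_t\rangle\le\frac14\sum_t\|p_t-q_t\|^2+8\log\frac1\delta\le\frac12\sum_t\big(\|p_t\|^2+\|q_t\|^2\big)+8\log\frac1\delta.$$

Substituting and rearranging proves the lemma. ∎

### A.2 Missing Proofs in the Regret Analysis

We first bound the potential of conditional means. No condition on the covariance is needed.

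**Lemma 3.** Let $(\mathcal H_t)$ be a filtration. Let $u_t\in\mathbb R^d$ be $\mathcal H_{t+1}$-measurable with $\|u_t\|^2\le5$, and put $\bar u_t=\mathbb E[u_t\mid\mathcal H_t]$. Let $c_t$ be an $\mathcal H_t$-measurable label with $B$ possible values. For $\lambda\ge1$, set $V_t=\lambda I+\sum_{\tau<t:\,c_\tau=c_t}u_\tau u_\tau^\top$. Then, with probability at least $1-\delta$,

$$\sum_{t=1}^T\|\bar u_t\|^2_{V_t^{-1}}\le6Bd\log(1+5T)+10\log(1/\delta).$$

*Proof.* Let $Y_t=\|u_t\|^2_{V_t^{-1}}\in[0,5]$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal H_t]$. Since $V_t$ is $\mathcal H_t$-measurable, Jensen's inequality gives $\|\bar u_t\|^2_{V_t^{-1}}\le\bar Y_t$.

The inequality $e^{-y}\le1-y/2$ on $[0,1]$ gives $\mathbb E[e^{-Y_t/5}\mid\mathcal H_t]\le e^{-\bar Y_t/10}$. So $\exp(\sum_t(\bar Y_t/10-Y_t/5))$ has mean at most one. With probability at least $1-\delta$, therefore,

$$\sum_t\bar Y_t\le2\sum_tY_t+10\log(1/\delta).$$

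Finally, $y\le3\log(1+y)$ on $[0,5]$. Applying Fact 1 of Appendix B to each label gives $\sum_tY_t\le3Bd\log(1+5T)$. ∎

**Proof of Proposition 1.**

*Step 1: independence within a layer.* Neither $z_t$ nor $\widehat z_t$ depends on actions or rewards, so we may generate all of them first. Next draw independent copies $\eta_t^{(1)},\dots,\eta_t^{(S)}$ of each $\eta_t$, and use $\eta_t^{(s_t)}$ in round $t$. The layer $s_t$ does not depend on the copies for round $t$, so the law of the process is unchanged.

Let $\mathcal E_s$ be the $\sigma$-field generated by all $z_t$, all $\widehat z_t$, and all $\eta_t^{(s')}$ with $s'<s$. We claim that $\{s_t=s',a_t=a\}\in\mathcal E_s$ for all $t$, all $a$ and all $s'\le s$.

Suppose this holds before round $t$. At the start of round $t$, the matrices $A_{s',a}$ with $s'\le s$ and the vectors $b_{s',a}$ with $s'<s$ are then $\mathcal E_s$-measurable. Stopping at layer $s'$ with arm $a$ depends only on widths in layers up to $s'$ and on reward estimates in layers below $s'$. The claim follows by induction.

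*Step 2: confidence bounds.* Fix $t,s,a$ and write $A=A_{s,a}$ at the start of round $t$. Then

$$\widehat r_{s,a}-\widehat u_t^\top w_a=-\widehat u_t^\top A^{-1}w_a+\sum_{\tau<t:\,(s_\tau,a_\tau)=(s,a)}(\widehat u_t^\top A^{-1}u_\tau)\,\eta_\tau^{(s)}.$$

The first term has absolute value at most $\sqrt2\|\widehat u_t\|_{A^{-1}}$, because $A\succeq I$. In the sum, the index set and the coefficients are $\mathcal E_s$-measurable. The squared coefficients add up to at most $\|\widehat u_t\|^2_{A^{-1}}$, and the noises are independent of $\mathcal E_s$. A conditional sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta/4$,

$$|\widehat r_{s,a}-\widehat u_t^\top w_a|\le\omega_{s,a}\quad\text{for all }t,s,a.\tag{4}$$

*Step 3: regret in one round.* Assume (4). Let $\widehat a$ maximize $\widehat u_t^\top w_a$, and call $\widehat u_t^\top(w_{\widehat a}-w_a)$ the gap of $a$. In layer 1 every gap is at most $4=8\cdot2^{-1}$.

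Suppose that $\widehat a\in\mathcal A_s$ and that the loop passes layer $s$. Then every estimate on $\mathcal A_s$ is accurate to within $2^{-s}$. So $\widehat a$ survives, and every survivor has gap at most $4\cdot2^{-s}=8\cdot2^{-(s+1)}$. By induction, the gap of $a_t$ is at most $8\cdot2^{-s_t}$. The stopping rule bounds this by $8\omega_{s_t,a_t}+8/T$.

Replacing $\widehat u_t$ by $\bar u_t$ changes each arm's value by at most $\mathrm{err}_t$. Let $V_t=A_{s_t,a_t}$ before the update. Since $V_t\succeq I$, we also have $\|\widehat u_t\|_{V_t^{-1}}\le\|\bar u_t\|_{V_t^{-1}}+\mathrm{err}_t$. The regret of round $t$ is therefore at most

$$8\zeta\|\bar u_t\|_{V_t^{-1}}+(8\zeta+2)\,\mathrm{err}_t+8/T.$$

*Step 4: summation.* Let $\mathcal H_t$ contain everything that precedes the observation of $z_t$ in the actual protocol. Apply Lemma 3 with $c_t=(s_t,a_t)$, $B=SK$, $\lambda=1$ and failure probability $\delta/4$. Cauchy–Schwarz completes the proof. ∎

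**Proof of Theorem 1.** By Proposition 1, it suffices to bound $\sum_t\mathrm{err}_t$ with failure probability $\delta/2$.

(a) Apply (2) with failure probability $\delta/(2T)$ in every round $t\ge2$. This uses only the true noise law. Fact 1 and the inequality $y\le2\log(1+y)$ on $[0,1]$ give $\sum_t\|x_t\|^2_{X_{t-1}^{-1}}\le2d_x\log(1+T)$. By concavity of $y\mapsto y^\alpha$,

$$\sum_t\mathrm{err}_t\le1+C_0\log(2T^2/\delta)\,T^{1-\alpha}\big(2d_x\log(1+T)\big)^\alpha.$$

(b) By Lemma 1, the advice of $G^\star$ is within $\rho/3$ of $\phi^\star(x_t)$ in every round, except with probability $T\rho/3=\delta/3$. Lemma 2 with failure probability $\delta/6$ and Cauchy–Schwarz then give

$$\sum_t\mathrm{err}_t\le\sqrt{T\big(1+36\log|\mathcal G|+16\log(6/\delta)\big)}=\widetilde O\big(\sqrt{d_xd_zT/\alpha}\big).\tag{5}$$

This proves both parts. ∎

### A.3 Missing Proofs in the Lower Bounds

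The hard maps carry a weak linear signal, which we call a key. The key determines which arm is best at many contexts. A procedure can decode it eventually, but not within $T$ rounds.

**The maps.** Put

$$n=\frac T{d_x},\qquad q=d_z-1,\qquad p=\lceil1/\alpha\rceil,\qquad m=pq,\qquad\gamma=\frac1{16\sqrt n}.$$

The condition $T\ge Kd_u^2$ gives $n\ge\max\{d_x,q\}$. Fix a set $\mathcal K$ of $2^m$ keys in the radius-$\gamma$ ball of $\mathbb R^q$, with pairwise distances at least $\gamma2^{-p}$. Such a set exists: a maximal separated set is a cover, so by volume it has at least $2^{pq}$ points.

For an integer $J\ge1$, define the contexts $x^{ij}=(\frac12+\frac j{2J})e_i$ for $i\in[d_x]$ and $j\in[J]$. Fix tables $h_i:\mathcal K\to\{-1,0,1\}^J$ and a gap $0<\Delta\le n^{-\alpha}/16$.

For $k=(k_1,\dots,k_{d_x})\in\mathcal K^{d_x}$, let $M_k$ be the matrix with columns $k_i$. Set $g_k(x^{ij})=h_i(k_i)_j$, and let $g_k$ vanish at all other points. Define

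$$\phi_k(x)=\big(\Delta g_k(x),\,M_kx\big)\in\mathbb R\times\mathbb R^q.$$

Since $\|M_k\|_{\rm op}\le\gamma\sqrt{d_x}\le1/16$, we have $\|\phi_k(x)\|\le1/8$ on $\mathbb B_x$.

**The procedure.** Split $z=(z^0,z')\in\mathbb R\times\mathbb R^q$. The procedure $\mathsf L_h$ computes $\widehat M=(\sum_sz'_sx_s^\top)X_t^{-1}$ and lets $\widehat k_i$ be a key nearest to $\widehat Me_i$. It returns $x\mapsto(\Delta g_{\widehat k}(x),\widehat Mx)$, projected onto $\mathbb B_z$.

**Lemma 4.** For every $k$, the procedure $\mathsf L_h$ satisfies Assumption 1 for $\phi_k$ with $C_0=325$.

*Proof.* Fix a design, admissible noise and $x\in\mathbb B_x$. Put $\omega=\|x\|_{X_t^{-1}}\le1$ and $D=\|\widehat Mx-M_kx\|$. We have

$$\widehat Mx-M_kx=-M_kX_t^{-1}x+\sum_s(x_s^\top X_t^{-1}x)\,\epsilon'_s.$$

The first term has norm at most $\omega$, and the squared coefficients in the sum add up to at most $\omega^2$. By Fact 2, with probability at least $1-\delta$,

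$$D\le\omega\big(2+\sqrt{2\log(1/\delta)}\big)\le\omega\ell,\qquad\text{where }\ell=5\log(1/\delta)\ge1.$$

Before projection, the first coordinate can be wrong only if $x=x^{ij}$ and $\widehat k_i\ne k_i$. In that case $\|\widehat Me_i-k_i\|\ge\gamma2^{-p}/2$, so $D\ge2^{-p-6}n^{-1/2}$. Since $2\alpha(p+6)\le2+14\alpha\le9$, the error in that coordinate is at most

$$2\Delta\le n^{-\alpha}/8\le64D^{2\alpha}.$$

The total error is thus at most $D+64D^{2\alpha}\le65\,\omega^{2\alpha}\ell=325\,\omega^{2\alpha}\log(1/\delta)$. ∎

**Noise and rewards.** At a context $x^{ij}$, let $z$ have mean $\phi_k(x^{ij})$ and independent coordinates, with $z^0\in\{\pm1/4\}$ and $z'\in\{\pm1/(4\sqrt q)\}^q$. The means $\mu_0,\dots,\mu_q$ of the coordinate signs satisfy

$$\mu_0^2\le16\Delta^2\le\frac1{16},\qquad\sum_{l=1}^q\mu_l^2\le16q\gamma^2=\frac q{16n}\le\frac1{16}.\tag{6}$$

So this law exists, its noise is admissible, and its covariance is at least $I/(20d_z)$.

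Arm 1 pays $z^0$ and every other arm pays $-z^0$, with $\eta_t=0$. Rewards then reveal nothing beyond $z$. When $g_k(x^{ij})=\pm1$, an action is a guess of this sign, and a wrong guess costs $2\Delta$.

**Proof of Theorem 2.**

*The forecasting term.* We use the hypercube method of Assouad (1983). Take $J=m$, let each $h_i$ be a bijection from $\mathcal K$ to $\{\pm1\}^m$, and set

$$\Delta=\tfrac1{16}\min\{n^{-\alpha},\sqrt{m/n}\}.$$

Draw $k$ uniformly. The $d_xm$ signs $v_{ij}=h_i(k_i)_j$ are then independent and uniform, and they determine $k$. Draw the contexts independently and uniformly from the $x^{ij}$.

Let $Z$ consist of the observations before round $t$ and the algorithm's random seed. Compare its law with the one in which all coordinate signs of all $z_\tau$ are uniform. By (6) and Fact 3, each round contributes KL divergence at most $16\Delta^2+q/(16n)\le m/(8n)$. Hence

$$\sum_{i,j}I(v_{ij};Z)\le I(v;Z)\le\frac{Tm}{8n}=\frac{d_xm}8.$$

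By Pinsker's inequality, any guess of $v_{ij}$ based on $Z$ errs with probability at least $1/2-\sqrt{I(v_{ij};Z)/2}$. The context $x_t$ is independent of $(v,Z)$. Averaging over it and using concavity, the error probability in round $t$ is at least $1/4$. Since $m\ge d_z/(2\alpha)$,

$$\mathbb ER_T\ge\frac{T\Delta}2\ge\frac1{46}\min\Big\{T^{1-\alpha}d_x^\alpha,\sqrt{d_xd_zT/\alpha}\Big\}.\tag{7}$$

*The bandit term.* We use a second family, adapting the argument of Auer et al. (2002). Let $d=\max\{d_x,d_z\}$ and $\mu=\frac14\sqrt{Kd/T}$. Draw $i_t$ uniformly from $[d]$, draw $\epsilon_t$ uniformly from $\{\pm d_z^{-1/2}\}^{d_z}$, and let $\eta_t\sim\mathcal N(0,1)$, all independently.

- If $d=d_x$, take $x_t=e_{i_t}$ and $\phi^\star=0$, and put $y_t=x_t$.
- Otherwise take $x_t=(i_t/d)e_1$. Let $\phi^\star((i/d)e_1)=e_i$ for $i\in[d]$ and $\phi^\star=0$ elsewhere. Put $y_t=z_t$.

The procedure simply returns $\phi^\star$. In both cases $\mathbb E[y_t\mid x_t]=e_{i_t}$ and $\mathbb Ey_{t,i}^2\le2/d$.

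Draw $\pi$ uniformly from $[K]^d$, and let arm $a$ pay $\mu\sum_{i:\pi_i=a}y_{t,i}+\eta_t$. The parameter norms are at most $\mu\sqrt d\le1/4$. Playing any arm other than $\pi_{i_t}$ costs $\mu$.

Fix $i$ and all other coordinates of $\pi$. Let $P_a$ be the law of the interaction, including the seed, when $\pi_i=a$. Let $P_0$ be its law when the $i$th term is removed from the rewards. The chain rule gives

$$\frac1K\sum_a\mathrm{KL}(P_0\|P_a)=\frac{\mu^2}{2K}\sum_a\sum_t\mathbb E_0\big[y_{t,i}^2\mathbf 1\{a_t=a\}\big]\le\frac{\mu^2T}{Kd}=\frac1{16}.$$

The average total variation distance is therefore below $1/4$.

Consider the event that the algorithm would play $a$ in round $t$ if shown context number $i$. Under $P_0$ these probabilities sum to one over $a$. Their average under the respective laws $P_a$ is thus at most $1/K+1/4\le3/4$. Averaging over $i$ and $\pi$ yields

$$\mathbb ER_T\ge\frac{\mu T}4\ge\frac{\sqrt{d_uKT}}{23}.\tag{8}$$

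Choose the family for which the bound (7) or (8) is larger. Its average regret is at least $\mathfrak R/92$, and so is the regret on one of its instances. ∎

**Proof of Proposition 2.** Return to the maps $\phi_k$, with the noise and rewards specified around (6). Take $J=\lceil n\rceil\le2n$ and $\Delta=n^{-\alpha}/16$, and present a fixed sequence of $T$ distinct points $x^{ij}$.

Draw all $k_i\in\mathcal K$ and $v_i\in\{\pm1\}^J$ independently and uniformly. Set $h_i(k_i)=v_i$, and let $h_i$ vanish on the other keys. Lemma 4 applies to every outcome. The number of calls is at most $Q=2^{m/2-4}$.

Fix a round with context $x^{ij}$. Define a *blind run* with the same observations and seed, but with $h_i$ replaced by zero inside the procedure. The point $x^{ij}$ has not appeared earlier, so the blind action in this round is independent of $v_{ij}$. It is wrong with probability $1/2$.

Let $\Lambda$ be the set of values of $\widehat k_i$ over all calls in the blind run. Then $|\Lambda|\le Q$, and the two runs agree unless $k_i\in\Lambda$.

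Let $Z'$ collect the vectors $z'_\tau$ from the at most $J$ rounds on axis $i$. The blind run is a function of $Z'$ and of variables jointly independent of $(k_i,Z')$. Condition on the latter.

Let $L_\kappa$ be the likelihood ratio of $Z'$ under $k_i=\kappa$ against uniform signs, and let $\mathbb E_0$ be expectation under uniform signs. A sign with mean $\mu_l$ contributes a factor $1+\mu_l^2$ to $\mathbb E_0L_\kappa^2$. By (6),

$$\mathbb E_0L_\kappa^2\le e^{Jq/(16n)}\le e^{q/8}\le2^{m/2}.$$

Cauchy–Schwarz over $(\kappa,Z')$ gives

$$\mathbb P(k_i\in\Lambda)=2^{-m}\sum_{\kappa\in\mathcal K}\mathbb E_0\big[L_\kappa\mathbf 1\{\kappa\in\Lambda\}\big]\le\sqrt{2^{m/2}\cdot Q2^{-m}}=\frac14.$$

The true run therefore errs with probability at least $1/4$ in every round. Its average regret is at least $T\Delta/2=T^{1-\alpha}d_x^\alpha/32$. ∎

**Proof of Proposition 3.** Keep the contexts, the gap $\Delta$, the uniform signs $v$ and the rewards $\pm z^0$ of the preceding proof. Let $\phi^\star(x^{ij})=(\Delta v_{ij},0)$, and let $\phi^\star$ vanish elsewhere.

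Fix an injection $\sigma:[d_x]\times\{\pm1\}^J\to[1/2,1)$. The noise at $x$ is a uniform element of $\{\pm d_z^{-1/2}\}^{d_z}$ times an independent scale. For each $i$, the scale equals $\sigma(i,v_i)$ with probability $\langle x,e_i\rangle^2/(4n)$. With the remaining probability it equals 1.

The last coordinate of $z$ shows the scale. Say that $v_i$ is *revealed* when the scale $\sigma(i,v_i)$ occurs. The procedure returns the correct values at the points $x^{ij}$ for which $v_i$ is revealed in its data, and zero elsewhere.

We verify (2) under this noise. The error vanishes unless $x=x^{ij}$ and $v_i$ is unrevealed, in which case it is $\Delta$. Put $\Sigma=\sum_s\langle x_s,e_i\rangle^2$. Then $v_i$ is unrevealed with probability at most $e^{-\Sigma/(4n)}$. If this is at most $\delta$, we are done. Otherwise $\Sigma<4n\log(1/\delta)$, and

$$\|x^{ij}\|^2_{X_t^{-1}}\ge\frac1{4e_i^\top X_te_i}=\frac1{4(1+\Sigma)}\ge\frac1{22n\log(1/\delta)}.$$

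The right side of (2) with $C_0=1$ is then at least $22^{-1/2}(\log2)\,n^{-\alpha}\ge\Delta$.

In the bandit run, $v_i$ is unrevealed before the round of $x^{ij}$ with probability at least $1-J/(4n)\ge1/2$. This event is independent of $v$, and given it, the history is independent of $v_{ij}$. Each round thus has error probability at least $1/4$. The average regret is at least $T\Delta/2$. ∎

### A.4 Missing Proofs in Generalizations

**Proof of Proposition 4.** Use the simulation forecaster. Its simulated data are drawn after $x_t$, and Lemma 2 needs only conditional centering. So (5) still holds with probability at least $1-\delta/2$.

For each arm, keep one ridge estimate $\widehat w_a$ on the realized features, with regularizer $\lambda=d_u$ and matrix $A_a$. Play a maximizer of $\widehat u_t^\top\widehat w_a+\zeta'\|\widehat u_t\|_{A_a^{-1}}$, where

$$\zeta'=\sqrt{2d_u}+\sqrt{d_u\log(1+5T)+2\log(4K/\delta)}.$$

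By Fact 4, with probability at least $1-\delta/4$ we have $\|\widehat w_a-w_a\|_{A_a}\le\zeta'$ for all arms and rounds. On this event, optimism bounds the regret of round $t$ by

$$2\zeta'\|\widehat u_t\|_{A_{a_t}^{-1}}+2\,\mathrm{err}_t\le2\zeta'\|\bar u_t\|_{A_{a_t}^{-1}}+\big(2\zeta'/\sqrt{d_u}+2\big)\mathrm{err}_t.$$

Here $\zeta'/\sqrt{d_u}=\widetilde O(1)$. Sum over $t$ using (5), Cauchy–Schwarz, and Lemma 3 with $B=K$ and failure probability $\delta/4$. ∎

**Proof of Proposition 5.** Apply Lemma 1 to each arm with $\rho=1/T$. An expert assigns to each arm a map $f_a=\mathbb EF_{G_a}$ and a vector $w'_a$ from a $1/T$-net of $\mathbb B_x\times\mathbb B_z$. It recommends an arm maximizing $(x_{t,a},f_a(x_{t,a}))^\top w'_a$.

The logarithm of the number of experts is $\widetilde O(Kd_xd_z/\alpha)$. One expert predicts every mean reward to within $3/T$, so its regret is at most 6.

Draw the rewards of all arms in advance, and clip them at $\pm(3+\sqrt{2\log T})$. A reward differs from its noise $\eta_t$ by at most 3. By the sub-Gaussian tail bound, clipping changes each mean by at most $2/T$. Rescale the clipped rewards to $[0,1]$, apply Fact 5 conditionally on them, and take expectations. ∎

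**Proof of Proposition 6.** By Lemma 2, with probability at least $1-\delta/2$,

$$\sum_t\mathrm{err}_t^2\le3T\rho^2+36\log|\mathcal F|+16\log(2/\delta).$$

Apply Cauchy–Schwarz and Proposition 1. ∎

## Appendix B: Technical Lemmas

**Fact 1 (Elliptical potential).** Let $y_t\in\mathbb R^d$ satisfy $\|y_t\|^2\le L$, and put $V_t=\lambda I+\sum_{\tau<t}y_\tau y_\tau^\top$ with $\lambda\ge1$. The matrix determinant lemma gives

$$\sum_{t\le T}\log\big(1+\|y_t\|^2_{V_t^{-1}}\big)=\log\frac{\det V_{T+1}}{\lambda^d}\le d\log(1+LT).$$

**Fact 2 (Vector concentration).** For admissible noise and fixed scalars with $\sum_sc_s^2\le\omega^2$, with probability at least $1-\delta$,

$$\Big\|\sum_sc_s\epsilon_s\Big\|\le\omega\big(1+\sqrt{2\log(1/\delta)}\big).$$

Indeed, the norm has mean at most $\omega$, and McDiarmid's inequality applies with differences $2|c_s|$.

**Fact 3 (Information inequalities).**

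- For any law $P_0$, we have $I(v;Z)\le\mathbb E_v\mathrm{KL}(P_{Z\mid v}\|P_0)$.
- If $v$ has independent coordinates, then $\sum_jI(v_j;Z)\le I(v;Z)$.
- A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a uniform sign.
- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Fact 4 (Abbasi-Yadkori et al., 2011, Theorem 2).** Let $r_t=u_t^\top w+\eta_t$, with predictable $u_t\in\mathbb R^d$ and conditionally 1-sub-Gaussian $\eta_t$. Let $\widehat w_t$ be the ridge estimate with matrix $A_t=\lambda I+\sum_{\tau\le t}u_\tau u_\tau^\top$. With probability at least $1-\delta$, for all $t$,

$$\|\widehat w_t-w\|_{A_t}\le\sqrt\lambda\|w\|+\sqrt{\log(\det A_t/\lambda^d)+2\log(1/\delta)}.$$

**Fact 5 (Exp4; Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1).** Consider $K$ arms and $M$ experts, with the advice and the rewards in $[0,1]$ fixed in advance. The expected regret of Exp4 against the best expert is at most $\sqrt{2TK\log M}$.
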